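# A short proof that one-clock timed automata are efficiently identifiable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Verwer, de Weerdt and Witteveen states that deterministic timed automata with one clock and binary constants are identifiable in the limit from polynomial time and data. We give a short, self-contained proof. It rests on one lemma, which describes how the language of a state changes as the clock grows. The lemma bounds the length of distinguishing strings by a counting argument. It also bounds the size of an automaton built directly from the residuals of the target language. A characteristic set is then obtained by recording at most two examples for each question asked during this construction.

*Keywords:* one-clock timed automata, identification in the limit, characteristic sets

## 1. Introduction

A timed automaton [1] uses clocks to constrain the delays between the events it reads. When no such model of a system is available, one can try to infer it from behaviors labeled as accepted or rejected. A standard criterion of success is *identification in the limit from polynomial time and data* [3, 6]: the learner must run in polynomial time, and it must be correct whenever its input includes a certain small set of examples. Finite automata meet this criterion. This does not settle the timed case, because unfolding binary time constants into states has exponential cost.

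Verwer, de Weerdt and Witteveen [10] give the theorem that deterministic one-clock timed automata (1-DTAs) over discrete time meet the criterion too. Their proof has two parts. The first bounds the length of a string that distinguishes two 1-DTAs, through a case analysis of "quick" strings and "almost decreasing" sequences of clock values. The second gives a learner that searches for guards, resets and target states consistent with the data, and designs examples to steer each of these three choices.

We know of no other proof, although several neighboring problems have been studied. Fisman, Frenkel and Zilles [5] efficiently identify automata with interval labels, which correspond to resetting the clock on every transition. For learning 1-DTAs from queries, the algorithm of An et al. [2] is polynomial when resets are revealed and exponential otherwise, and Xu, An and Zhan [11] leave the resets to a constraint solver. Doveri, Ganty and Srivathsan [4] construct a canonical 1-DTA over dense time. Its states are given by a residual language and a clock value, as ours will be, but its size grows with the numerical value of the largest constant.

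Our proof has four steps:

1. As the clock grows, the language of a state takes pairwise different values and then becomes constant, at a point next to a guard boundary (Lemma 1).
2. Counting these points gives short distinguishing strings (Theorem 1).
3. A greedy construction turns the residuals of the target language into a 1-DTA of polynomial size (Algorithm 1 and Proposition 6).
4. Two short examples suffice to answer each question that the construction asks, which gives efficient identifiability (Theorem 2).

The count in step 2 replaces the case analysis of [10]. Steps 3 and 4 need no search among consistent hypotheses, and a single kind of witness serves for guards, resets and targets.

No outside result is used, but several ideas are borrowed. Playing periodicity against the finiteness of the guards, and replacing a loop without resets by waiting, come from [10, Lemma 18 and Proposition 17]. Comparing states on strings of bounded length is due to Moore [9]. Dividing the range of a single clock only at the constants of the automaton appears in [8]. Replaying a learner's questions from a sample follows Gold [6] and Goldman and Mathias [7].

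Sections 2 and 3 fix the definitions. Section 4 contains steps 1 and 2, and Section 5 contains steps 3 and 4. Section 6 recalls why the theorem fails for two clocks, and Section 7 concludes.

## 2. One-clock timed automata

As in [10], time is discrete. A *timed string* over a nonempty finite alphabet $\Sigma$ is a sequence $(a_1,t_1)\dots(a_k,t_k)$ of pairs in $\Sigma\times\mathbb N$. The $t_i$ are its *delays* and $k$ is its *length*. The empty string is $\lambda$.

A *1-DTA* $\mathcal A$ has a finite set $Q$ of states, a start state $q_0$, a set of final states, and finitely many transitions. A transition has a source, a target, a symbol and a *guard*, and it may *reset* the clock. A guard is an interval of $\mathbb N$, possibly unbounded. For each source and symbol, the guards partition $\mathbb N$. Any 1-DTA in the sense of [10] takes this form, with polynomial growth, after splitting guards at their endpoints, removing overlaps and adding a rejecting sink. We omit the sink in the automata we construct.

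A *timed state* is a pair $(q,x)\in Q\times\mathbb N$. On reading $(a,t)$ in $(q,x)$, the automaton fires the $a$-transition from $q$ whose guard contains $x+t$. If the target is $q'$, it moves to $(q',0)$ when the transition resets and to $(q',x+t)$ otherwise. Let $L(q,x)$ be the set of strings that lead from $(q,x)$ to a final state, and let $L(\mathcal A)=L(q_0,0)$. For $k\in\mathbb N\cup\{\infty\}$, let $L_k(q,x)$ consist of the strings in $L(q,x)$ of length at most $k$.

Call $c\in\mathbb N$ a *cut* if some guard contains exactly one of $c$ and $c+1$. Throughout, $C$ is the set of cuts of $\mathcal A$, and $n$ is the size of $\mathcal A$ with constants written in binary. Thus $|Q|,|\Sigma|,|C|\le n$, and every cut is less than $2^n$. All clock values from $2^n$ onward satisfy the same guards. Consequently $L(q,x)$ is the same for all $x\ge 2^n$, and lowering a larger delay to $2^n$ never changes the transitions that a string fires.

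Let $\tau^+$ be the string $\tau$ with its first delay increased by one, with $\lambda^+=\lambda$. The *shift* of a language $K$ is $\sigma K=\{\tau\mid\tau^+\in K\}$. Starting with a larger clock value has the same effect as waiting longer for the first symbol, so

$$L_k(q,x+d)=\sigma^d L_k(q,x)\qquad\text{for all } d\in\mathbb N.\tag{1}$$

## 3. Identification from polynomial time and data

A *sample* for a language $L$ is a finite set of timed strings, called *examples*, each labeled positive or negative according to its membership in $L$.

**Definition 1** (efficient identification [3, 10]). A class of automata is *efficiently identifiable* if there is an algorithm, taking the alphabet and a sample as input, with two properties:

1. It runs in polynomial time.
2. For each automaton $\mathcal A$ in the class there is a sample $S_{cs}$ for $L(\mathcal A)$, of size polynomial in that of $\mathcal A$, such that on every sample $S\supseteq S_{cs}$ for $L(\mathcal A)$ the algorithm returns an automaton accepting $L(\mathcal A)$.

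The sample $S_{cs}$ is a *characteristic set*.

We measure samples in bits, whereas [10] counts only their symbols. The proof covers both conventions: our algorithm only adds and compares time values, and the number of these operations has a polynomial bound independent of their magnitude.

## 4. One clock gives short distinguishing strings

We begin with the lemma on which both halves of the proof depend.

**Lemma 1.** *Fix $q\in Q$ and $k\in\mathbb N\cup\{\infty\}$, and write $K_x=L_k(q,x)$. There is a number $h=h_k(q)$ such that $K_0,\dots,K_h$ are pairwise different and $K_x=K_h$ for all $x\ge h$. Moreover, $h\in\{0\}\cup C\cup(C+1)$.*

*Proof.* The sequence $(K_x)$ is eventually constant. Let $h$ be the first index from which it is constant. If $K_x=K_y$ with $x<y$, then by (1) the sequence is periodic from $x$. It is then constant from $x$, so $x\ge h$. This proves the first claim.

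Suppose that $h>0$ and that neither $h-1$ nor $h$ is a cut. Take a string $\tau$ in exactly one of $K_{h-1}$ and $K_h$. Write $\tau=\tau_0\rho^+$, where $\tau_0$ is the longest prefix whose delays are all zero. The prefix $\tau_0$ fires the same transitions from $(q,h-1)$, $(q,h)$ and $(q,h+1)$. None of them resets, since $\tau$ distinguishes the first two timed states. By (1), for $x\in\{h-1,h\}$ we therefore have

$$\tau_0\rho^+\in K_x\iff\tau_0\rho\in K_{x+1}.$$

So $\tau_0\rho$ lies in exactly one of $K_h$ and $K_{h+1}$, a contradiction. ∎

**Theorem 1.** *If two timed states of $\mathcal A$ have different languages, then some string of length at most $5n^5$ belongs to exactly one of these languages.*

*Proof.* Take a shortest such string, of length $N$. Let $\alpha_i$ and $\beta_i$ be the two timed states after its first $i$ symbols. By minimality, a shortest string distinguishing $\alpha_i$ from $\beta_i$ has length exactly $N-i$. Call an index $i<N$ *marked* if $\alpha_i$ or $\beta_i$ has clock value $0$.

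We first count the marked indices. For $p,q\in Q$ put

$$X_k(p,q)=\{x\mid L_k(q,x)=L_k(p,0)\}.$$

These sets shrink as $k$ grows. By Lemma 1, each is empty, a singleton, or one of at most $2n+1$ rays $[h,\infty)$. So for each pair $(p,q)$ there are at most $2n+2$ values of $k$ with $X_k\ne X_{k-1}$. If $i$ is marked, say $\{\alpha_i,\beta_i\}=\{(p,0),(q,x)\}$, then $x\in X_{N-i-1}(p,q)\setminus X_{N-i}(p,q)$. Hence at most $n^2(2n+2)$ indices are marked.

Now split $0,\dots,N-1$ into segments by starting a new segment at each marked index. Let $i<j$ lie in one segment. Neither clock is reset between $i$ and $j$, so both advance by the same amount. The timed states $\alpha_i$ and $\beta_i$ agree on all strings of length at most $N-j$. If the ordered pair of states were the same at $j$ as at $i$, then by (1) $\alpha_j$ and $\beta_j$ would also agree on these strings, which is false. So each segment has at most $n^2$ indices, and

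$$N\le n^2\bigl(n^2(2n+2)+1\bigr)\le 5n^5.\qquad∎$$

Applied to the disjoint union of two 1-DTAs, this gives their polynomial distinguishability [10, Theorem 5].

## 5. One clock allows efficient identification

Fix the target language $L=L(\mathcal A)$. We first build a 1-DTA from full knowledge of $L$, then bound its size, and finally show that a small sample supplies all the knowledge used.

### 5.1. Building a 1-DTA from residuals

For a language $K$ and a string $w$, let $w^{-1}K=\{\rho\mid w\rho\in K\}$. The languages $w^{-1}L$ are the *residuals* of $L$. Every residual, and by (1) every shift of a residual, is the language of a timed state of $\mathcal A$.

The states we build are pairs $(K,v)$ of a residual and a natural number. Such a state is entered with clock value at least $v$, and at clock value $v+t$ it is meant to accept $\sigma^tK$. It is final when $\lambda\in K$.

For a residual $K$ and a symbol $a$, write $f(t)=(a,t)^{-1}K$. Call the delay $t$

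- *flat* if $f(t+1)=f(t)$;
- *sliding* if $f(t+1)=\sigma f(t)$.

A delay may be both or neither. One resetting transition can serve a stretch of flat delays, and one non-resetting transition can serve a stretch of sliding delays. Algorithm 1 uses the second option only for stretches that are long compared with a parameter $m\ge1$.

**Algorithm 1: Build$(m)$**

```text
create the start state (L, 0)
for each state (K, v), in order of creation, and each a in Σ, in a fixed order:
    ℓ := 0
    while ℓ < ∞:
        r := least t ≥ ℓ that is not flat       (∞ if there is none)
        s := least t ≥ ℓ that is not sliding    (∞ if there is none)
        if s > ℓ + m and ℓ + m is not flat:
            add a non-resetting a-transition from (K, v) to (f(ℓ), v + ℓ)
                with guard [v + ℓ, v + s]
            ℓ := s + 1
        else:
            add a resetting a-transition from (K, v) to (f(ℓ), 0)
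                with guard [v + ℓ, v + r]
            ℓ := r + 1
```

A target state is created if it does not exist yet. We call the chosen interval of delays, $[\ell,s]$ or $[\ell,r]$, a *block*.

**Example 1.** Let $L$ consist of the strings over $\{a\}$ in which, for every $i$, the $i$th symbol occurs at total time $3i$ or $3i+1$. For $K=L$ we have $f(3)=L$, $f(4)=\sigma L$, and $f(t)=\emptyset$ otherwise. One non-resetting transition could serve the block $[3,4]$, but always making that choice would create the states $(L,0),(L,3),(L,6),\dots$ without end. Build$(m)$ resets on $\{3\}$ and on $\{4\}$, and stops with the states $(L,0)$, $(\sigma L,0)$ and $(\emptyset,0)$. This is why we use a threshold where the reset rule of [10] takes the wider guard.

**Lemma 2.** *For every $m$, if Build$(m)$ terminates, then its output accepts $L$.*

*Proof.* We show by induction on the length of $\tau$ that the state $(K,v)$ with clock value $v+j$, where $j\ge0$, accepts $\tau$ exactly when $\tau\in\sigma^jK$. For $\tau=\lambda$ this follows from the choice of final states.

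Let $\tau=(a,d)\rho$ and $t=j+d$, so that $\tau\in\sigma^jK$ exactly when $\rho\in f(t)$. Let $\ell$ be the left end of the block containing $t$. A resetting transition leads to $(f(\ell),0)$ with clock value $0$, and in that case $f(\ell)=f(t)$. A non-resetting one leads to $(f(\ell),v+\ell)$ with clock value $v+t$, and in that case $\sigma^{t-\ell}f(\ell)=f(t)$. Either way, by induction $\rho$ is accepted exactly when $\rho\in f(t)$. ∎

### 5.2. The construction has polynomial size

We show that $m=n+2$ is large enough. We bound the two components of a state separately, using the following consequence of Lemma 1.

**Lemma 3.** *Let $f(t)=(a,t)^{-1}K$, and suppose that $\sigma^tK=L(q,x)$ with $x\notin C$.*

*(a) If $t$ is not flat, then $t$ is sliding, and $f(t)=L(q',x)$ for some state $q'$ with $x<h_\infty(q')$.*

*(b) If also $x+1\notin C$, then $t+1$ is flat exactly when $t$ is, and sliding exactly when $t$ is.*

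*Proof.* We have $f(t+i)=(a,i)^{-1}L(q,x)$. From $(q,x)$, the input $(a,i)$ fires the same transition for $i=0,1$, and in (b) also for $i=2$. Let $q'$ be its target. If it resets, then $f(t+i)=L(q',0)$ for these $i$, and both claims hold.

Otherwise $f(t+i)=L(q',x+i)$ for these $i$. Then $t$ is sliding by (1), and by Lemma 1 it is flat exactly when $x\ge h_\infty(q')$. This gives (a). In (b), likewise, $t+1$ is sliding, and it is flat exactly when $x+1\ge h_\infty(q')$. The two flatness conditions agree because $h_\infty(q')\ne x+1$ by Lemma 1. ∎

For the rest of this subsection let $m=n+2$, and put

$$U=\{0\}\cup\{y\in\mathbb N\mid [y-2,\;y+m-1]\text{ contains a cut}\}.$$

Then $|U|\le 1+n(m+2)\le m^2$.

**Lemma 4.** *Every state $(K,v)$ created by Build$(m)$ satisfies $K=L(q,u)$ for some $q\in Q$ and $u\in U$, and it has at most $|U|$ blocks for each symbol.*

*Proof.* The start state has $K=L(q_0,0)$. Suppose that $K=L(q,u)$ with $u\in U$. It suffices to show that $u+\ell\in U$ for the left end $\ell$ of every block. This bounds the number of blocks. It also continues the induction on the order of creation, because $f(\ell)$ equals $L(q',0)$ or $L(q',u+\ell)$ for some $q'$.

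Suppose that $u+\ell\notin U$. Then $\ell>0$, the previous block ends at $t=\ell-1$, and $[u+t-1,\,u+t+m]$ contains no cut. If that block also contained $t-1$, then $t-1$ would be flat and $t$ not, or $t-1$ sliding and $t$ not. Lemma 3(b) excludes both.

So the previous block is $\{t\}$. It is therefore a resetting block, and $t$ is not flat. By Lemma 3(a), $t$ is sliding. By Lemma 3(b), all of $t,\dots,t+m$ are then sliding and not flat. But in that situation the algorithm starts a non-resetting block at $t$, a contradiction. ∎

**Lemma 5.** *For each residual $K$, Build$(m)$ creates at most $1+n(n+1)|U|$ states with first component $K$.*

*Proof.* The point is that our clock differs from that of $\mathcal A$ by an offset in $U$, except possibly at cuts. Say that $(K,v)$ *follows* $(q,e)\in Q\times U$ if

$$\sigma^tK=L(q,\,e+v+t)\quad\text{for all }t\ge0\text{ with }e+v+t\notin C.$$

We show by induction on the order of creation that every state follows some pair. For states with $v=0$ this holds by Lemma 4 and (1).

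Any other state $(K',v')=(f(\ell),v+\ell)$ is created by a non-resetting block $[\ell,s]$ of an earlier state $(K,v)$, which follows some $(q,e)$. Let $j\ge0$ be least such that $x=e+v'+j$ is not a cut. Then $j\le n<m$.

The delay $\ell+j$ is not flat. Indeed, all of $\ell,\dots,\ell+m$ are sliding. If $\ell+j$ were also flat, then $\sigma$ would fix $f(\ell+j)$, and $\ell+m$ would be flat, contrary to the test in the algorithm.

Since $\sigma^{\ell+j}K=L(q,x)$, Lemma 3(a) gives a state $q'$ with

$$\sigma^jK'=f(\ell+j)=L(q',x)\qquad\text{and}\qquad x<h_\infty(q').\tag{2}$$

By (1), $\sigma^tK'=L(q',e+v'+t)$ for all $t\ge j$. For $t<j$ the value $e+v'+t$ is a cut. So $(K',v')$ follows $(q',e)$, which completes the induction.

By Lemma 1, for given $K'$, $q'$ and $j$, at most one $x$ satisfies (2). Hence, for given $K'$, every positive value $v'=x-e-j$ is determined by the triple $(q',j,e)\in Q\times\{0,\dots,n\}\times U$. ∎

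**Proposition 6.** *For $m=n+2$, Build$(m)$ terminates with at most $m^{10}$ transitions.*

*Proof.* By Lemma 4, at most $n|U|\le m^3$ residuals occur in states. By Lemma 5, each occurs in at most $m^4$ states. By Lemma 4 again, each state has at most $|\Sigma||U|\le m^3$ transitions. ∎

### 5.3. A small sample answers every question

To execute Build$(m)$, store each residual $K$ as a string $w$ with $K=w^{-1}L$. The start residual is stored as $\lambda$, and $f(t)$ is represented by $w(a,t)$. The construction then consults $L$ only through questions of three kinds:

- **(Q1)** Is $w\in L$?
- **(Q2)** Is $w^{-1}L\ne w'^{-1}L$?
- **(Q3)** Given $w$, $a$, $\ell$ and $d\in\{0,1\}$, what is the least $t\ge\ell$ with $(w(a,t+1))^{-1}L\ne\sigma^d\bigl((w(a,t))^{-1}L\bigr)$?

Question (Q1) decides whether a state is final. Question (Q2) decides whether $\ell+m$ is flat and whether a target state already exists; we take the first match. Question (Q3) yields $r$ and $s$.

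A *witness* for $w^{-1}L\ne w'^{-1}L$ is a pair of examples $w\rho$, $w'\rho$ with different labels. A witness for $w^{-1}L\ne\sigma(w'^{-1}L)$ is a pair $w\rho$, $w'\rho^+$ with different labels. Each inequality is true exactly when it has a witness.

A sample $S$ answers the questions as follows. For (Q1) it says yes exactly when $w$ is a positive example. For (Q2) it says yes exactly when it contains a witness. For (Q3) it gives the least $t\ge\ell$ for which it contains a witness, or $\infty$ if there is none.

**Algorithm 2: Identify$(S)$**

```text
for m := 1, 2, ..., the number of examples in S:
    run Build(m) with the answers given by S,
        abandoning the run once it has more than m^10 transitions
    if the run finishes and its output agrees with all labels in S:
        return that output
return the prefix tree of the positive examples
```

In the prefix tree, the edge for $(a,t)$ has symbol $a$, guard $[t,t]$ and a reset, so the tree accepts exactly the positive examples.

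**Proposition 7.** *Identify runs in polynomial time and returns a 1-DTA that agrees with $S$.*

*Proof.* Each run adds polynomially many transitions, so it asks polynomially many questions about strings of polynomial length. Each question is answered by inspecting all pairs of examples; in (Q3), the value $t$ is read off the pair. Every finite $\ell$, $r$ or $s$ is zero or at most the largest delay in $S$, and every $v$ is a sum of polynomially many values of $\ell$. So all numbers have polynomial bit length.

Whatever the answers are, the guards for a given state and symbol are disjoint intervals, so the output is a 1-DTA. It agrees with $S$ by construction. ∎

**Theorem 2.** *The class of 1-DTAs is efficiently identifiable. Moreover, Identify returns one and the same 1-DTA on all samples for the target language that contain its characteristic set.*

*Proof.* Consider the runs of Build$(m)$ for $m=1,\dots,n+2$ with *true* answers, each abandoned as in Algorithm 2. Form $S_{cs}$ from the following correctly labeled strings:

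- the string $w$, for each question (Q1) in these runs;
- one witness, for each question (Q2) whose answer is yes;
- one witness for the least $t$, for each question (Q3) whose answer is finite;
- the strings $(a,0),\dots,(a,n+1)$ for one symbol $a$, so that the loop can reach $m=n+2$.

*The set is characteristic.* Let $S\supseteq S_{cs}$ be a sample for $L$. It contains the examples just chosen, and it cannot contain a witness for a false inequality. So it answers all these questions truly. By induction on the steps of a run, for each $m\le n+2$ the run on $S$ coincides with the true run. By Proposition 6, one of these runs finishes. By Lemma 2, the first to finish produces an automaton for $L$. That automaton agrees with $S$, so it is returned, and it does not depend on $S$.

*The set is small.* The true runs ask polynomially many questions in $n$, about strings of polynomial length. By Lemma 3(b), for a given residual and symbol, the delays $t\ge2^n$ all agree on being flat and on being sliding. A finite answer to (Q3) is therefore at most $\max(\ell,2^n)$. So beyond $2^n$ a finite $\ell$ grows by only one per transition, and all delays in the questions have $O(n)$ bits.

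Each witnessed inequality compares the languages of two timed states of $\mathcal A$. By Theorem 1, we can choose the suffix $\rho$ of its witness to have length at most $5n^5$. As noted in Section 2, we can also take its delays to be at most $2^n$. Thus $S_{cs}$ has polynomially many bits. Together with Proposition 7, this proves the theorem. ∎

## 6. Two clocks do not allow efficient identification

For completeness we recall the argument of [10] that the restriction to one clock is needed. Consider an automaton with clocks $z_1$ and $z_2$. Its start state has an $a$-loop with guard $z_2\le1$ that resets $z_2$. It also has a $b$-transition to the only final state, with guard $z_1\ge2^k\wedge z_2\le1$. The automaton has size $O(k)$. Its language is nonempty, and every accepted string has length at least $2^k$.

For large $k$, polynomial characteristic sets for this language and for the empty language would contain only strings that both languages reject. Their union would be a sample for both languages, and the learner's output on it would have to accept exactly each of them. This is impossible.

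## 7. Summary and future work

We have proved that 1-DTAs with binary constants are identifiable from polynomial time and data. The learner is told nothing about the resets, the constants or the size of the target, and it always returns a 1-DTA that agrees with its input. Both size bounds come from Lemma 1: it limits how often a shortest distinguishing string can visit a zero clock, and it confines the blocks of Algorithm 1 to start near cuts.

*Future work.* We chose the bounds for ease of proof, and their degrees are high. It would be useful to determine the true worst-case length of a shortest distinguishing string. Also, the automaton returned is only polynomially larger than a smallest one, and we do not know how close to the minimum an efficient learner can come.
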